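# Between Linear and Logarithmic Capacity: The Spectral Associative Memory with Quantized Weights

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The spectral, or pseudo-inverse, associative memory stores $n$ random binary vectors in $n$ neurons when its weights are exact. Its capacity is determined here when each weight is passed through a monotone quantizer. The answer is $n/(1+4D\log n)$, where $D$ is the distortion-to-signal ratio of the quantizer on a Gaussian input and may depend on $n$. Hard-limiting therefore destroys linear capacity. It leaves $n/(2(\pi-2)\log n)$, which is still 1.75 times the capacity of the outer-product scheme with exact weights. A number of levels of order $\sqrt{\log n}$ is necessary and sufficient for the capacity to remain linear. These results follow from a Poisson law for the number of wrong bits, which also covers one-step correction of random errors.**

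## I. Introduction

### A. Spectral Storage at Finite Precision

Venkatesh and Psaltis [1] compared two ways of storing random binary vectors, called datums, in a network of $n$ threshold neurons. The outer-product scheme has capacity $n/(4\log n)$. The spectral scheme, which for equal eigenvalues is the projection rule of Personnaz *et al.* [2], has capacity $n$. They also simulated the spectral scheme with each weight replaced by its sign. In networks of at most 64 neurons they saw only a slight loss of capacity [1, Sec. VI]. We ask what that experiment gives in a large network, and how much precision linear capacity requires.

For outer products the effect of quantization has long been understood. McEliece *et al.* [3] found that it costs a constant factor, equal to $2/\pi$ for hard-limiting. Sompolinsky [4] represented a nonlinear synapse as a linear one plus static noise, and we use his decomposition. Penney and Sherrington [5] studied the clipping of trained weights by the methods of statistical mechanics. For the projection rule with exact weights, Kanter and Sompolinsky [6] analyzed retrieval, and Xie [7] recently showed that spurious ground states are absent for up to $n-1$ datums. We know of no earlier capacity theorem for the quantized projection rule.

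The difficulty is that the weights of a neuron are no longer conditionally independent. Each depends on all the data through a matrix inverse. Removing one datum moves a weight by a small fraction of its size, and the whole signal comes from the few weights that this pushes across a threshold of the quantizer. Those weights must be counted precisely.

### B. Organization

Section II describes the model. Section III separates signal from noise and states the main estimate. Section IV gives the capacity results. Proposition 1 is proved in Appendix I, and the other results in Appendix II.

## II. The Quantized Spectral Scheme

### A. Description of the Model

The datums $u^1,\dots,u^m$ are independent and uniform in $\{-1,1\}^n$. They form the columns of a matrix $U$ with rows $x_1,\dots,x_n$. Let $P$ be the orthogonal projection onto their span, so that $P=U(U^TU)^{-1}U^T$ when $U$ has full rank. For $m<n$ put
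$$\alpha=\frac mn,\qquad \sigma^2=\frac{\alpha(1-\alpha)}n,\qquad z_{ij}=\frac{P_{ij}}{\sigma}.$$
Given a quantizer $q=q_n$, the weight matrix $W$ is
$$w_{ij}=q(z_{ij})\quad(i\ne j),\qquad w_{ii}=0.$$
A synchronous step takes $u$ to $\operatorname{sgn}(Wu)$, with $\operatorname{sgn}0=1$.

Let $Z$ be standard normal, with law $\gamma$, density $\varphi$ and distribution function $\Phi$. Positive scaling of $W$ has no effect, so we normalize $q$ by $\mathbf E[Zq(Z)]=1$. Set
$$\rho(z)=q(z)-z,\qquad D=\mathbf E\rho(Z)^2 .$$
Then $\mathbf E[Z\rho(Z)]=0$ and $\mathbf Eq(Z)^2=1+D$.

*Definition:* The quantizers are *admissible* if they are nondecreasing, $\mathbf Eq(Z)=0$, $\sup|q|\le n^{o(1)}$, and $n^{-o(1)}\le D=O(1)$. The loads $m=m_n$ are *regular* if $m\to\infty$ and $n-m\ge n^{1-o(1)}$.

The hard limiter is $q=\sqrt{\pi/2}\,\operatorname{sgn}$, with $D=\pi/2-1$.

### B. Storage Capacity and Error Correction

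Fix $p\in[0,1/2)$ and put $\mu=1-2p$. Each datum is presented as a probe $\tilde u^r$ with $\tilde u^r_j=\xi^r_ju^r_j$, where the $\xi_j^r$ are independent signs of mean $\mu$, independent of $U$. Let
$$X=\#\{(i,r):\operatorname{sgn}(W\tilde u^r)_i\ne u_i^r\}.$$
When $p=0$, the event $X=0$ says that all datums are stable.

*Definition:* $C(n)$ is a *capacity* if, for every $\epsilon>0$ and all regular loads, $\mathbf P\{X=0\}$ tends to one when $m\le(1-\epsilon)C(n)$ and to zero when $m\ge(1+\epsilon)C(n)$.

For $p=0$ this is the definition of [1], restricted to regular loads. Proposition 2 will show that the condition $m\to\infty$ cannot be dropped. The condition on $n-m$ is a limitation of our proof, which we remove for the hard limiter with $p=0$.

## III. Signal and Noise

Since $Pu^r=u^r$, we have exactly
$$u_i^r(Wu^r)_i=\frac{1-P_{ii}}\sigma+u_i^r\sum_{j\ne i}\rho(z_{ij})u_j^r. \tag{3.1}$$
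The first term is close to
$$S=\frac{1-\alpha}{\sigma}=\sqrt{\frac{n(n-m)}m}.$$
If the residuals $\rho(z_{ij})$ were independent of $u^r$, the second term would be noise of variance about $nD$. The following result allows us to replace them by residuals that are.

We write $A\prec B$, or $A=O_\prec(B)$, if for all fixed $\epsilon,b>0$ we have $\mathbf P\{|A|>n^\epsilon B\}\le n^{-b}$ for large $n$. This notation is taken from [8]. Such bounds are always uniform in the deterministic indices, sets and intervals involved.

*Proposition 1:* Let $q$ be admissible and $m$ regular, with $m\ge n^c$ for some fixed $c>0$. Let $R$ be a set of datum indices of bounded size, and let $z^0_{ij}$ be the normalized weights computed without the datums in $R$. Then for $r\in R$,
$$\sum_{j\ne i}u^r_j\,[\rho(z_{ij})-\rho(z^0_{ij})]\prec nm^{-0.51}.$$

Since $S=n^{1-o(1)}m^{-1/2}$, the error is polynomially smaller than the signal. No smoothness of $q$ is assumed.

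## IV. Storage Capacity

### A. General Quantizers

Define
$$D_p=\frac{1+D}{\mu^2}-1,\qquad t=\sqrt{\frac{n-m}{mD_p}},\qquad \lambda=nm\,\Phi(-t).$$
In particular $D_0=D$.

*Theorem 1:* For admissible quantizers and regular loads,
$$\mathbf P\{X=0\}=e^{-\lambda}+o(1).$$
If $\lambda$ has a finite limit, then $X$ converges in law to a Poisson variable with that mean. If $\lambda\to\infty$, then $X/\lambda\to1$ in probability.

*Corollary 1:* The quantized spectral scheme has capacity
$$\boxed{C(n)=\frac{n}{1+4D_p\log n}.}$$

Both statements also hold with $w_{ii}=q(z_{ii})$, as in the experiment of [1]. This changes the input of each neuron by at most $n^{o(1)}$, which the error terms in the proof absorb.

### B. Hard-Limited Weights

*Corollary 2:* For $w_{ij}=\operatorname{sgn}P_{ij}$ $(i\ne j)$ and $p=0$, the capacity is
$$C(n)=\frac{n}{2(\pi-2)\log n}.$$
The probability that all datums are stable tends to zero for every sequence $m\ge(1+\epsilon)C(n)$, regular or not.

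*Remarks*

1) The hard-limited spectral scheme exceeds the exact outer-product scheme in capacity by the factor $2/(\pi-2)\approx1.75$. It exceeds the hard-limited outer-product scheme by $\pi/(\pi-2)\approx2.75$.

2) The exact outer-product scheme has one-step capacity $\mu^2n/(4\log n)$ for a fraction $p$ of random errors [3]. By Corollary 1, hard-limited spectral weights do better when $\mu^2>\pi/2-1$, that is, for error rates up to about 12.2 percent.

3) At a fixed load $\alpha\in(0,1)$, the fraction of unstable bits tends to $\Phi(-\sqrt{(1-\alpha)/(\alpha D)})$. For the hard limiter at $\alpha=1/4$ this is about one percent, which suggests why the loss looked slight with a few dozen neurons.

Although this scheme stores a number of datums of order $n/\log n$, it cannot be relied on to store four.

*Proposition 2:* For each fixed even $m\ge4$, the probability that the hard-limited spectral scheme leaves some datum unstable stays bounded away from zero as $n\to\infty$.

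### C. The Number of Levels

Let $e_L$ be the least mean-square error of an $L$-level quantizer of $Z$. It is attained by the Lloyd–Max quantizer [10], and $e_L\sim(\sqrt3\,\pi/2)L^{-2}$ by the Panter–Dite formula [11].

*Corollary 3:* Let $p=0$ and $2\le L\le n^{o(1)}$. The largest capacity of an admissible $L$-level quantizer is
$$\frac{n}{1+\dfrac{4e_L}{1-e_L}\log n}.$$
It is of order $n$ if and only if $L=\Omega(\sqrt{\log n})$. If $L\sim a\sqrt{\log n}$ with $a>0$, it is asymptotic to $na^2/(a^2+2\sqrt3\,\pi)$.

## V. Conclusion

One formula joins the linear and logarithmic capacities. Any fixed word length reduces the spectral scheme to order $n/\log n$, while $\frac12\log_2\log n+O(1)$ bits per weight preserve any fixed fraction, less than one, of its capacity $n$.

These conclusions concern rounding each weight separately. Binary weights chosen jointly can give a neuron linear capacity [9]. We have not treated iterated retrieval, unequal eigenvalues, or, for general quantizers, loads within $n^{1-c}$ of $n$.

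## Appendix I

The hypotheses of Proposition 1 hold throughout. Put $\kappa=1/(n\sigma)$, so that $m^{-1/2}\le\kappa\prec m^{-1/2}$. A quantity is *negligible* if it is smaller than every power of $1/n$. The letters $c,C$ denote positive constants, and $\epsilon$ is arbitrarily small. Factors $n^{O(\epsilon)}$ are absorbed in $\prec$.

For polynomially bounded variables, a bound $A\prec B$ with deterministic $B\ge n^{-C}$ is equivalent to the corresponding bounds on all moments. It therefore survives conditional expectation and integration over a parameter.

We use three standard facts.

- For independent uniform sign vectors $v,v'$, independent of $a$ and $M$, the Hoeffding and Hanson–Wright inequalities give $a^Tv\prec\|a\|$ and $v^TMv-\operatorname{tr}M,\ v^TMv'\prec\|M\|_{\rm HS}$.
- The least singular value of an $N\times m$ sign matrix is below $x(\sqrt N-\sqrt{m-1})$ with probability at most $(Cx)^{N-m+1}+e^{-cN}$ [12].
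- Let $\partial_ef$ be half the difference between the values of $f$ when entry $e$ of $U$ is $1$ and $-1$. Let $\mathbf E_*$ average over a fixed set of entries. If $\partial_ef\prec c_e$ on that set, with $c_e$ deterministic, then Burkholder's inequality for the Doob martingale gives
$$f-\mathbf E_*f\prec\Big(\sum_ec_e^2\Big)^{1/2}. \tag{A.1}$$

Flipping an entry preserves the law of $U$, so each $\prec$ bound holds for both values of any given entry.

### A. Expansion in a Block of Entries

Let $Q^s$ project onto the orthogonal complement of the datums other than $u^s$, and put $g^s=Q^su^s$. When $g^s\neq0$,
$$P=I-Q^s+g^s(g^s)^T/\|g^s\|^2. \tag{A.2}$$

*Lemma 1:* We have $P_{ij}=\alpha\delta_{ij}+O_\prec(\sigma)$, $\ g_j^s\prec1$, and $\|g^s\|^2=(n-m)(1+O_\prec(\sigma))$.

*Proof:* Let $H,H_j,H_{ij}$ be the inverse of $U^TU$ after deleting no row, row $j$, and rows $i,j$, respectively. All have operator norm $\prec1/n$, and hence Hilbert–Schmidt norm $\prec\sigma$. By the Sherman–Morrison formula, $|P_{ij}|\le|x_i^TH_{ij}x_j|\prec\sigma$ for $i\ne j$. Also $0\le\operatorname{tr}H_j-\operatorname{tr}H\le\|H_j\|$, so
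$$(1-P_{jj})^{-1}=1+x_j^TH_jx_j=1+\operatorname{tr}H+O_\prec(\sigma).$$
The diagonal entries thus agree to within $O_\prec(\sigma)$, and their sum is $m$. The other claims follow from the independence of $u^s$ and $Q^s$, since $\|I-Q^s\|_{\rm HS}\le\sqrt m$. □

The estimate for $P_{ij}$ remains valid, with the same $\alpha$ and $\sigma$, after $O(m^{0.46})$ datums are deleted.

Fix $i$, a set $B\not\ni i$ of $\ell$ rows, and a set $K$ of $k$ columns. Let $\mathbf E_*$ and $\mathbf P_*$ refer to the entries in $B\times K$, with all others held fixed. Put $a_j=\mathbf E_*z_{ij}$ and $\beta_s=\beta_{is}=\kappa\mathbf E_*g_i^s$.

*Lemma 2:* For $s\in K$ and $j\in B$,
$$\beta_s=\kappa g_i^s+O_\prec(\sqrt\ell/n),\qquad z_{ij}=y_j+O_\prec(\sqrt{k\ell}/n),$$
where $y_j=a_j+\sum_{s\in K}\beta_su_j^s$. The $y_j$ are independent under $\mathbf P_*$.

*Proof:* Let $l\in B$. We have $\partial_{ls}g_i^s=Q^s_{il}\prec\sigma$. For $s'\ne s$, let $Q'$ project onto the complement of the datums other than $u^s,u^{s'}$, and put $g=Q'u^{s'}$. Then
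$$g_i^s=(Q'u^s)_i-g_i\langle g,u^s\rangle/\|g\|^2 .$$
Here $g_i\prec1$, $\langle g,u^s\rangle\prec\sqrt n$ and $\|g\|^{-2}\prec1/n$. Flipping $u_l^{s'}$ changes $g_i$ by $O_\prec(\sigma)$, and changes $\langle g,u^s\rangle$ and $\|g\|^2$ by $O_\prec(1)$. Hence $\partial_{ls'}g_i^s\prec1/n$. By (A.1), $g_i^s-\mathbf E_*g_i^s\prec\sigma\sqrt\ell$, which is the first claim.

By (A.2) and Lemma 1,
$$z_{ij}=-\frac{Q^s_{ij}}\sigma+\frac{g_i^sg_j^s}{(n-m)\sigma}+O_\prec(1/n).$$
Since $\partial_{ls}g_j^s=(1-\alpha)\delta_{lj}+O_\prec(\sigma)$, we obtain $\partial_{ls}z_{ij}=\delta_{lj}\kappa g_i^s+O_\prec(1/n)$. Thus $\partial_{ls}(z_{ij}-y_j)$ is $O_\prec(\sqrt\ell/n)$ for $l=j$, and $O_\prec(1/n)$ otherwise. Apply (A.1). □

### B. The Weights on a Coarse Scale

*Lemma 3:* Let $B\not\ni i$ have at least $n^{1/3}$ elements. For an interval $I$, the fraction of $j\in B$ with $z_{ij}\in I$ is
$$\gamma(I)+O_\prec\big(m^{-1/3}+m^{-1/6}\min(1,|I|)^{1/2}\big).$$
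If $i'\notin B\cup\{i\}$ and $I'$ is another interval, the fraction with $(z_{ij},z_{i'j})\in I\times I'$ is $\gamma(I)\gamma(I')+O_\prec(m^{-1/6})$.

*Proof:* By subdividing, we may assume $\ell\asymp n^{1/3}$. Apply Lemma 2 with all $m$ columns. Negating row $j$ negates $z_{ij}$, so $a_j=0$. The error in the expansion is $O_\prec(n^{-1/3})$.

Allow $i'=i$ for the moment, and put $\Gamma_{ii'}=\kappa^2\sum_sg_i^sg_{i'}^s$. This does not depend on $B$, and $\sum_s\beta_{is}\beta_{i's}=\Gamma_{ii'}+O_\prec(n^{-1/3})$. Bernstein's inequality under $\mathbf P_*$ gives
$$\frac1\ell\sum_{j\in B}z_{ij}z_{i'j}=\Gamma_{ii'}+O_\prec(n^{-1/6}).$$
On the other hand, $P^2=P$ and Lemma 1 give $n^{-1}\sum_{j\ne i,i'}z_{ij}z_{i'j}=\delta_{ii'}+O_\prec(\kappa)$. Averaging over a partition into blocks yields $\Gamma_{ii'}=\delta_{ii'}+O_\prec(m^{-1/6})$.

Since $\beta_s\prec m^{-1/2}$, the Berry–Esseen theorem now gives
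$$\mathbf P_*\{y_j\in I\}=\gamma(I)+O_\prec\big(m^{-1/2}+m^{-1/6}\min(1,|I|)\big).$$
Apply Bernstein's inequality to the count, and move the endpoints by $n^{\epsilon-1/3}$ to pass from $y_j$ to $z_{ij}$. The second claim follows in the same way from the two-dimensional Berry–Esseen theorem [13]. □

### C. The Weights on a Fine Scale

From now on take
$$\ell\asymp n^{0.52},\qquad k\asymp m^{0.46},\qquad \Delta=n^{-1/2}m^{-0.01},\qquad \tau_0=m^{-0.27}.$$
Then $z_{ij}-y_j\prec\Delta$. The Berry–Esseen error is as large as the effect of one datum, so we need more information about the coefficients. Put $\nu=(1-\alpha)\kappa$.

*Lemma 4:* For $s\in K$, write $u_i^s\beta_s=\nu+\zeta_s/\sqrt n$. Then $\zeta_s\prec1$, and the empirical distribution function of the $\zeta_s$ is uniformly within $O_\prec(m^{-0.23})$ of $\Phi$.

*Proof:* Let $Q$ project onto the complement of the datums outside $K$. The projection $Q-Q^s$ is independent of $u^s$, and its $i$th row has squared norm $Q_{ii}-Q^s_{ii}\prec\sigma$. Hence $g_i^s=(Qu^s)_i+O_\prec(\sqrt\sigma)$. Lemmas 1 and 2 give
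$$\zeta_s=\sqrt n\,\kappa\,u_i^s\sum_{l\ne i}Q_{il}u_l^s+O_\prec(m^{-0.24}).$$
Given $Q$, the main terms are independent and identically distributed sums of signs. Their coefficients are $O_\prec(n^{-1/2})$, and their variance is $n\kappa^2Q_{ii}(1-Q_{ii})=1+O_\prec(\kappa)$. The Berry–Esseen and Dvoretzky–Kiefer–Wolfowitz inequalities finish the proof. □

Let $Y=\sum_{s\in K}\beta_sv_s$, where $v$ is any one row of the block. Let $\tau^2=\sum_{s\in K}\beta_s^2$, and let $\varphi_\tau$ be the centered normal density of variance $\tau^2$. By Lemma 4, $\tau\prec\tau_0$ and $1/\tau\prec1/\tau_0$.

*Lemma 5:* For $r\in K$,
$$\sup_x\mathbf P_*\{|Y-x|\le\Delta\}\prec k^{-1/2}m^{-0.01}, \tag{A.3}$$
$$\sup_x\big|\mathbf E_*[v_r\mathbf 1\{Y>x\}]-\beta_r\varphi_\tau(x)\big|\prec k^{-1/2}m^{-0.01}. \tag{A.4}$$

*Proof:* Set
$$\chi(\omega)=\prod_{s\in K\setminus\{r\}}\cos\beta_s\omega,\qquad\Lambda(\omega)=\sin^2\nu\omega+\min(1,\omega^2/n).$$
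Suppose $|\omega|\le\omega_0=\sqrt n\,m^{0.02}$, and consider
$$f(\zeta)=\sin^2(\nu\omega+\zeta\omega/\sqrt n)\,\mathbf 1\{|\zeta|\le1\}.$$
Pairing $\zeta$ with $-\zeta$ shows that $\int f\,d\gamma\ge c\Lambda$. Also $f\le2\Lambda$, and the total variation of $f$ is at most $C(1+|\omega|/\sqrt n)\Lambda$. By Lemma 4 and integration by parts, $\sum_{s\ne r}\sin^2\beta_s\omega\ge ck\Lambda$. Thus, outside an event of negligible probability and for all such $\omega$,
$$|\chi(\omega)|\le e^{-ck\Lambda(\omega)},\qquad \sin^2\beta_r\omega\le2(1+\zeta_r^2)\Lambda(\omega). \tag{A.5}$$

Divide the line into periods $|\nu\omega-\pi h|\le\pi/2$, $h\in\mathbb Z$. The integral of $e^{-ck\Lambda}$ over one period is $O(1/(\nu\sqrt k))$, and the integrand is negligible for $|\omega|>n^\epsilon\sqrt{n/k}$. Esseen's concentration inequality bounds the left side of (A.3) by
$$C\Delta\int_{|\omega|\le1/\Delta}|\chi|\prec\Delta\,\frac{1+\nu\sqrt{n/k}}{\nu\sqrt k}\prec k^{-1/2}m^{-0.01}.$$

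By (A.3), we may replace $Y$ in (A.4) by $Y+\Delta Z$, with $Z$ independent. Fourier inversion then expresses the expectation as
$$\frac1{2\pi}\int\frac{\sin\beta_r\omega}{\omega}\,\chi(\omega)\,e^{-\Delta^2\omega^2/2}\cos(\omega x)\,d\omega .$$
The range $|\omega|>\omega_0$ is negligible. In the remaining range, (A.5) gives $|\chi(\omega)\sin\beta_r\omega|\prec k^{-1/2}e^{-ck\Lambda/2}$. Period $h\ne0$ therefore contributes $O_\prec(1/(k|h|))$, and together these periods contribute $O_\prec(1/k)$.

In period zero only $|\omega|\le n^\epsilon/\tau_0$ matters. There Taylor expansion gives
$$\frac{\sin\beta_r\omega}{\omega}\,\chi(\omega)\,e^{-\Delta^2\omega^2/2}=\beta_re^{-\tau^2\omega^2/2}\big(1+O_\prec(1/k)\big).$$
This period contributes $\beta_r\varphi_\tau(x)+O_\prec(1/k)$. □

### D. Proof of Proposition 1

Let $J$ be $(\theta,\infty)$ or $[\theta,\infty)$. We claim that, uniformly in $\theta$,
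$$\sum_{j\ne i}u_j^r\,[\mathbf 1_J(z_{ij})-\mathbf 1_J(z^0_{ij})]=\varphi(\theta)\,g_i^r/\sigma+O_\prec(nm^{-0.51}). \tag{A.6}$$
This suffices. By Lemma 1 we may restrict $\rho$ to $[-n^\epsilon,n^\epsilon]$. There it is a constant plus an integral of such indicators against a signed measure of total variation $O(n^\epsilon)$. When (A.6) is integrated, the main term is negligible because $\int_{\mathbb R}\varphi\,d\rho=\mathbf E[Z\rho(Z)]=0$.

To prove (A.6), choose $K\supset R$, partition the rows other than $i$ into blocks of size $\asymp n^{0.52}$, and fix a block $B$. Put
$$\psi=\frac1\ell\sum_{j\in B}\varphi_\tau(\theta-a_j).$$
Since $z_{ij}-a_j\prec\tau_0$, Lemma 3 shows that $O_\prec(\ell\tau_0)$ indices $j\in B$ have $|a_j-\theta|\le n^\epsilon\tau_0$. The other indices contribute negligibly to $\psi$ and, by Hoeffding's inequality, to the three sums below. In particular $\psi\prec1$. As $\tau_0k^{-1/2}\asymp m^{-1/2}$, Lemma 5 gives
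$$\sum_{j\in B}\mathbf P_*\{|y_j-\theta|\le n^\epsilon\Delta\}\prec\ell m^{-0.51}, \tag{A.7}$$
$$\sum_{j\in B}\mathbf E_*[u_j^r\mathbf 1_J(y_j)]=\ell\beta_r\psi+O_\prec(\ell m^{-0.51}). \tag{A.8}$$
For an interval $I\ni\theta$ of length $\eta\le\tau_0$, the Berry–Esseen theorem and the bound $|\varphi_\tau'|\le\tau^{-2}$ give
$$\sum_{j\in B}\mathbf P_*\{y_j\in I\}=\ell\eta\psi+O_\prec\big(\ell m^{-1/2}+\ell\eta^2/\tau_0\big). \tag{A.9}$$

We identify $\psi$ by counting the $y_j$ in $I$ in two ways, with $\eta=m^{-0.3}$. By (A.9) and Bernstein's inequality, their fraction is $\eta\psi+O_\prec(m^{-0.33})$. By Lemma 3, with endpoints moved by $n^\epsilon\Delta$, it is $\eta\varphi(\theta)+O_\prec(m^{-1/6}\eta^{1/2})$. Hence
$$\psi=\varphi(\theta)+O_\prec(m^{-1/60}). \tag{A.10}$$

Apply Lemma 2 also to the matrix without the columns $R$, using the block $B\times(K\setminus R)$. This gives $z^0_{ij}=y_j^0+O_\prec(\Delta)$, where $y_j^0$ does not involve $u^r$. The variables
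$$F_j=u_j^r[\mathbf 1_J(y_j)-\mathbf 1_J(y_j^0)],\qquad j\in B,$$
are independent under $\mathbf P_*$, and the sum of their means is (A.8). By (A.7) for both matrices and Bernstein's inequality, they agree with the summands of (A.6) for all but $O_\prec(\ell m^{-0.51})$ indices.

By (A.2), $z_{ij}-z_{ij}^0\prec m^{-1/2}$; the change of normalization contributes only $O_\prec(1/m)$. Outside a negligible event, $F_j\ne0$ therefore requires $|y_j-\theta|\le n^\epsilon m^{-1/2}$. By (A.9), $\sum_j\mathbf E_*F_j^2\prec\ell m^{-1/2}$. Since $\ell m^{-1/2}\ge cm^{0.02}$, Bernstein's inequality gives
$$\sum_{j\in B}(F_j-\mathbf E_*F_j)\prec(\ell m^{-1/2})^{1/2}\prec\ell m^{-0.51}.$$
By (A.8), (A.10) and Lemma 2, the block contributes $\ell\kappa g_i^r\varphi(\theta)+O_\prec(\ell m^{-0.51})$. Summing over blocks proves (A.6). □

## Appendix II

We use Zaitsev's theorem [14] in its coupling form. A sum of independent centered vectors in $\mathbb R^d$, each of norm at most $b$, can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds a given $x$ with probability at most $Cd^{5/2}\exp(-x/(Cd^{5/2}b))$.

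### A. Proof of Theorem 1

Put $h_{ir}=u_i^r(W\tilde u^r)_i$. Bit $(i,r)$ is right if $h_{ir}>0$ and wrong if $h_{ir}<0$. By passing to subsequences, it suffices to treat $m\ge n^c$ and $m=n^{o(1)}$.

*Case 1: $m\ge n^c$.* Fix a set $\mathcal T$ of $d$ distinct pairs $(i,r)$, with $d$ constant. Let $A$ and $R$ be the sets of their first and second coordinates. We have
$$(W\tilde u^r)_i=\mu(Wu^r)_i+\sum_{j\ne i}q(z_{ij})u_j^r(\xi_j^r-\mu).$$
By Lemma 3, any given threshold separates $z_{ij}$ from $z_{ij}^0$ for $O_\prec(nm^{-1/3})$ values of $j$. Integrating against $dq$ and using $\sup|q|\prec1$ gives $\sum_{j\ne i}[q(z_{ij})-q(z^0_{ij})]^2\prec nm^{-1/3}$. By Hoeffding's inequality, replacing $z$ by $z^0$ in the last sum costs $O_\prec(\sqrt n\,m^{-1/6})$. Together with (3.1) and Proposition 1, this yields
$$h_{ir}=\mu S+T_{ir}+O_\prec(Sm^{-0.01}),$$
where
$$T_{ir}=u_i^r\sum_{j\notin A}u_j^r\big[\mu\rho(z^0_{ij})+(\xi_j^r-\mu)q(z^0_{ij})\big].$$

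Condition on the datums outside $R$ and on the rows in $A$. Then $(T_{ir})_{(i,r)\in\mathcal T}$ is a sum of independent centered vectors of norm $O_\prec(1)$. Coordinates with different $r$ are uncorrelated. For equal $r$ the covariance is
$$u_i^ru_{i'}^r\sum_{j\notin A}\big[\mu^2\rho(z^0_{ij})\rho(z^0_{i'j})+(1-\mu^2)q(z^0_{ij})q(z^0_{i'j})\big].$$
Truncate at $n^\epsilon$, write each function as an integral of half-line indicators, and apply Lemma 3. Since $\mathbf Eq(Z)=\mathbf E\rho(Z)=0$, the covariance is $nV\delta_{ii'}+O_\prec(nm^{-1/6})$, where
$$V=\mu^2D+(1-\mu^2)(1+D)=\mu^2D_p\ge n^{-o(1)}.$$
Apply Zaitsev's theorem with $x=n^{1/4}$, and standardize the Gaussian vector. We obtain independent standard normals $Z_{ir}$ with
$$h_{ir}/\sqrt{nV}=t+Z_{ir}+O_\prec\big((1+t)m^{-0.01}\big).$$

If $t\le\log n$, a shift of $m^{-0.005}$ changes $\Phi(-t)$ by a factor $1+o(1)$. If $t>\log n$, both $\Phi(-t)$ and the probability of a wrong bit are negligible. In either case, all bits of $\mathcal T$ are wrong with probability $(1+o(1))\Phi(-t)^d$, up to a negligible term and uniformly in $\mathcal T$. Therefore
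$$\mathbf E[X(X-1)\cdots(X-d+1)]=(1+o(1))\lambda^d+o(1).$$
The method of moments gives the Poisson limit. Chebyshev's inequality gives $X/\lambda\to1$ when $\lambda\to\infty$. The formula for $\mathbf P\{X=0\}$ follows by taking subsequences.

*Case 2: $m=n^{o(1)}$ and $m\to\infty$.* Here $\lambda\to0$. It suffices to show that, with probability tending to one,
$$u_i^r(Wu^r)_i\ge cn/\sqrt m\quad\text{for all }i,r, \tag{B.1}$$
since $h_{ir}$ differs from $\mu$ times this quantity by $O_\prec(\sqrt n)$.

Write $U^TU=n(I+n^{-1/2}G)$. The entries of $G$ above the diagonal are uncorrelated and have unit variance. By Zaitsev's theorem, with high probability $G$ is within $O(n^{-1/4})$ of a symmetric zero-diagonal matrix $G'$ with independent standard normal entries above the diagonal. For $x\in\{-1,1\}^m$ put $b=(U^TU)^{-1}x/\sigma$. Then, uniformly in $x$ and $s$,
$$x_sb_s=\kappa\big[1+n^{-1/2}(e_s+o(1))\big],\qquad e_s=-x_s(G'x)_s .$$
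For fixed $x$, the vector $e$ has the law of $(\sqrt{m-2}\,Z_s+Z_0)_{s\le m}$, with independent standard normals $Z_s$. With high probability, two properties hold for every $x$:

- $\max_s|e_s|\le m$, because every row of $G'$ has $\ell^1$ norm at most $m$.
- No interval of length $c_0\sqrt m$ contains half the $e_s$. Indeed, a union bound over $x$ and subsets gives failure probability at most $4^m(Cc_0)^{m/2-1}$, which tends to zero for small $c_0$.

Fix $x$, $r$ and a constant $a$. Let $Y=\sum_{s\ne r}|b_s|v_s$, with fresh uniform signs $v_s$. We claim that
$$\mathbf P_v\{|Y-\theta|<|b_r|\}\ge c/\sqrt m\qquad(|\theta|\le a). \tag{B.2}$$

Set aside an index $s_0\ne r$. Among the other indices in the sum, pair the $\lfloor m/5\rfloor$ smallest coefficients with the $\lfloor m/5\rfloor$ largest. The coefficients in each pair differ by at least $c\kappa\sqrt{m/n}$, while any two of the $|b_s|$ differ by at most $3\kappa m/\sqrt n$. Write
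$$Y=M+|b_{s_0}|v_{s_0}+N,$$
where $N$ collects the pairs whose signs are opposite. Then $N=o(\kappa)$ and $M=\kappa\sum_{s\ne r,s_0}v_s+o(\kappa)$, uniformly. By the binomial local limit theorem and Hoeffding's inequality, with probability at least $c/\sqrt m$ we have $|M-\theta|\le3\kappa/2$ and at least $m/20$ opposite pairs.

Condition on which pairs are opposite and on the signs in $M$. Then $N$ is a sum of independent signs times the pair differences. For signs $\eta_j$ and numbers $c_j\ge1$, the contraction principle [15, Th. 4.4] states that
$$\mathbf P\Big\{\Big|\sum\eta_j\Big|>y\Big\}\le2\,\mathbf P\Big\{\Big|\sum c_j\eta_j\Big|>y\Big\}.$$
With the central limit theorem and symmetry, this shows that $N>3\kappa m/\sqrt n$ has probability bounded below. If $M\ge\theta$, that event together with $v_{s_0}=-1$ forces $|Y-\theta|<|b_r|$. The case $M<\theta$ is symmetric. This proves (B.2).

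There are at most $2^{m^2}$ threshold functions on the $m$-cube. By Hoeffding's inequality, with high probability the average of $v_r$ times any such function over the rows of $U$ is within $n^{-1/3}$ of its mean, for every $r$. Taking $x=x_i$, so that $z_{ij}=b^Tx_j$, we obtain
$$\frac1nu_i^r(Wu^r)_i=\frac12\mathbf E_v\big[q(Y+|b_r|)-q(Y-|b_r|)\big]+O(n^{-1/3+o(1)}).$$
Since $\mathbf E[Zq(Z)]=1$ and $\mathbf Eq(Z)^2=O(1)$, the Cauchy–Schwarz inequality gives $q(a)-q(-a)\ge1/2$ for a large enough constant $a$. Integrating (B.2) against $dq$ proves (B.1). □

### B. Proofs of the Corollaries

*Corollary 1:* If $m\le(1-\epsilon)C(n)$, then $t^2\ge4\log n/(1-\epsilon)$, and $\lambda\to0$. If $m\ge(1+\epsilon)C(n)$, then $m=n^{1-o(1)}$ and $t^2\le4\log n/(1+\epsilon)$, and $\lambda\to\infty$. □

*Corollary 2:* Substitute $D=\pi/2-1$. It remains to treat $m\ge(1-c)n$ for some small $c>0$. Kim and Roche [9] proved that there is $c'>0$ such that, given $(1-c')N$ independent uniform vectors in $\{-1,1\}^N$, with high probability no sign vector has nonnegative inner product with all of them. Stability would make $(w_{1j})_{j\ne1}$ such a vector for the independent uniform vectors $(u_1^ru_j^r)_{j\ne1}$, $r\le m$. □

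*Corollary 3:* Every normalized $L$-level quantizer satisfies
$$\frac D{1+D}=\min_a\mathbf E(Z-aq(Z))^2\ge e_L,$$
with equality for the rescaled Lloyd–Max quantizer. Its levels are the Gaussian means of its cells, and its thresholds are the midpoints of adjacent levels. It therefore has mean zero, and before rescaling its adjacent levels differ by at most 2. Hence it is admissible. Apply Corollary 1 and the asymptotic formula for $e_L$. □

### C. Proof of Proposition 2

Condition on $x_1=\mathbf 1$, an event of probability $2^{-m}$. With $G$ as above and $e=-G\mathbf 1$,
$$n(U^TU)^{-1}\mathbf 1=\mathbf 1+n^{-1/2}(e+o(1))$$
in probability. Suppose that $e_1<-1-\sum_{s>1}|e_s|$. If $\sum_su_j^s\ne0$, this sum determines the sign of $P_{1j}$. If the sum vanishes, that sign is $-u_j^1$. Since $m$ is even, in both cases
$$w_{1j}=\operatorname{sgn}(u_j^2+\dots+u_j^m).$$
The weights of the first neuron then ignore the first datum, and
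$$(Wu^1)_1=\sum_{j\ne1}f(x_j),\qquad f(v)=v_1\operatorname{sgn}(v_2+\dots+v_m).$$

The function $f$ has mean zero. Its multilinear degree is $m\ge4$, because majority on an odd number of variables has full degree. It is therefore not a linear combination of the products $v_sv_{s'}$. The limiting covariance of $e$ is $(m-2)I+\mathbf 1\mathbf 1^T$, which is nonsingular. Hence $(e,\,n^{-1/2}\sum_{j\ne1}f(x_j))$ has a nondegenerate Gaussian limit. This limit gives positive probability to the open set on which the inequality for $e_1$ holds and the last coordinate is negative. On that event, apart from a set of probability $o(1)$, the first datum is unstable. □
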